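# Tuning Weighted $k$-Distances without Labels: A Blessing of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the weights of a distance-based anomaly score without labels. A weighted $k$-distance on $n$ reference points has $n$ weights, so tuning it on $n$ further points might be expected to overfit. We show that high dimension prevents this. In the Huber contamination model with uniform anomalies and $d\ge C\log n$, a label-free rule attains the AUC of the best bagged weighted $k$-distance up to $O(n^{-1/2}\log^2 n)$. The guarantee holds for every normal distribution, its constant does not depend on $d$, and its exponent is optimal. By contrast, in every fixed dimension $d\ge2$, no procedure attains any polynomial rate. The upper bound rests on a dimension-free anti-concentration property of the distances to $\lambda^d$ points, valid for all $\lambda<2/\sqrt e$. The same property shows that no monotone function of these distances detects a change in $o(\sqrt d)$ coordinates, and for this statement the constant $2/\sqrt e$ is sharp.

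**Keywords:** unsupervised learning, anomaly detection, weighted $k$-distances, bagging, oracle inequality, anti-concentration, minimax lower bounds

## 1 Introduction

Distance-based methods are among the most successful tools for unsupervised anomaly detection. They score a point by its distance to the $k$-th nearest observation (Ramaswamy et al., 2000), by an average of such distances (Biau et al., 2011; Gu et al., 2019), or by its distance to a subsample (Sugiyama and Borgwardt, 2013). Their accuracy depends strongly on which neighbors are used, and there are no labels to guide that choice.

Cai et al. (2025) treat the choice as an optimization over all weights of a bagged weighted $k$-distance. For a Lipschitz density bounded away from zero, their algorithm BRDAD approaches the optimal AUC at the rate $n^{-1/(d+2)}$, up to logarithms and constants depending on $d$. This rate is uninformative once $d$ exceeds $\log n$, although high-dimensional data are a main motivation for distance-based methods. It also leaves open the question behind their work:

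> Can the weights be chosen without labels as well as they could be chosen with labels, whatever the normal distribution is?

The usual capacity argument does not answer it. A linear family with $M$ weights has estimation error of order $\sqrt{M/n}$, and here $M\ge n$. We show that the answer depends on the dimension, and that high dimension is the favorable case.

*(i)* We propose *truncated weighted $k$-distances for anomaly detection* (TWDAD). For $d\ge C\log n$, it matches the best weights up to $n^{-1/2}\log^2n$, with no assumption on the normal distribution. The exponent cannot be improved. Up to logarithms, tuning all the weights thus costs no more than choosing between two values of $k$.

*(ii)* We prove that in each fixed dimension $d\ge2$, the minimax regret for the same problem is $n^{-o(1)}$. This applies to all procedures, including those that do not use distances.

*(iii)* We identify the geometric reason for (i). A uniform point can be moved away from exponentially many reference points at once while its law barely changes. This also yields an exponential lower bound, with a sharp base, for all monotone distance-based scores.

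Section 2 describes the model and the algorithm. Section 3 states the theorems and compares them with earlier work. Section 4 gives the error and complexity analysis, Section 5 contains the proofs, and Section 6 concludes.

## 2 Methodology

We first fix notation, then define the benchmark, and finally construct the algorithm.

### 2.1 Preliminaries

Let $\mathcal X=[0,1]^d$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal W_M$ be the probability simplex in $\mathbb R^M$. Unless stated otherwise, positive constants $C,c$ and those implicit in $\lesssim$ depend only on the parameters $\beta$ and $\lambda$ introduced below. In particular, they do not depend on $d$.

**Assumption 1.** *The data consist of a reference sample $Z_1,\dots,Z_n$ and a tuning sample $X_1,\dots,X_n$, where $n\ge3$. All are independent with law*
$$\mathrm P=(1-\Pi)\mathrm P_0+\Pi\,\mathrm P_1,\qquad 0\le\Pi\le1/2 .$$
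*The normal distribution $\mathrm P_0$ is an arbitrary law on $\mathcal X$. The anomaly distribution $\mathrm P_1$ is a known product of laws on $[0,1]$, each of which is at least $\beta$ times Lebesgue measure, for some $\beta\in(0,1]$.*

The case $\beta=1$ gives the uniform anomalies of Cai et al. (2025), who also split the data in half. Neither $\mathrm P_0$ nor $\Pi$ is known.

A score is a measurable map $r:\mathcal X\to[-\infty,\infty)$, with large values indicating anomalies. Its rank function and its AUC are
$$F_r(x):=\mathrm P_1\{r<r(x)\}+\tfrac12\mathrm P_1\{r=r(x)\},\qquad \mathrm{AUC}(r):=1-\int F_r\,d\mathrm P_0 .$$
By symmetry, $\int F_r\,d\mathrm P_1=1/2$. Therefore
$$\int F_r\,d\mathrm P=(1-\Pi)\bigl(1-\mathrm{AUC}(r)\bigr)+\Pi/2. \tag{1}$$

### 2.2 Bagged Weighted $k$-Distances and the Tuning Regret

Fix any collection of subsets of the reference sample, called bags. We require that it includes the whole sample and that the sizes of the bags add up to $M\le n^2$. Let $g_1,\dots,g_M$ be all the $k$-distances to all the bags, and put
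$$g_w:=\sum_{j=1}^Mw_jg_j,\qquad w\in\mathcal W_M .$$
Every bagged weighted $k$-distance on these bags has this form, including the score of BRDAD. The collection may contain a different partition for each number of bagging rounds.

Write $D(x):=(\|x-Z_i\|)_{i\le n}$. We call a score *monotone* if it equals $h\circ D$ for a Borel function $h$ that is nondecreasing in each coordinate. Each $g_j=h_j\circ D$ is monotone and satisfies
$$h_j(a+t\mathbf 1)=h_j(a)+t,\qquad t\in\mathbb R. \tag{2}$$

The *tuning regret* of a score $r$ is
$$\mathrm{Reg}(r):=\sup_{w\in\mathcal W_M}\mathrm{AUC}(g_w)-\mathrm{AUC}(r).$$
The supremum is taken after the reference sample is drawn. It represents an oracle with unlimited labeled data for choosing the weights.

### 2.3 Truncated Weighted $k$-Distances for Anomaly Detection

**Truncation.** For $U\sim\mathrm P_1$, define
$$m_i:=\bigl(\mathbb E_U\|U-Z_i\|^2\bigr)^{1/2},\qquad \Lambda:=\sqrt{6\log(2n^2)/\beta},\qquad \mathcal B:=\{x:\|D(x)-m\|_\infty\le\Lambda\}.$$
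Anomalies rarely fall outside $\mathcal B$, so we rank such points as normal. The *truncated weighted $k$-distance* $\bar g_w$ equals $g_w$ on $\mathcal B$ and $-\infty$ elsewhere.

**Ranking risk.** By (1), maximizing the AUC of $\bar g_w$ is the same as minimizing $\mathcal R(w):=\int F_{\bar g_w}\,d\mathrm P$, which involves no labels. With synthetic points $U_1,\dots,U_{n^3}$ drawn independently from $\mathrm P_1$, we estimate it by
$$\widehat{\mathcal R}(w):=\frac1{n^4}\sum_{i=1}^n\sum_{l=1}^{n^3}\Bigl(\mathbf 1\{\bar g_w(U_l)<\bar g_w(X_i)\}+\tfrac12\mathbf 1\{\bar g_w(U_l)=\bar g_w(X_i)\}\Bigr).$$
Let $\mathcal W_{M,T}$ be the set of $w\in\mathcal W_M$ whose entries are multiples of $1/T$. It has at most $M^T$ elements.

> **Algorithm 1 (TWDAD).**
>
> **Input:** the two samples, the bags, and a budget $T\le n$ (by default $T=n$).
> 1. Compute $\mathcal B$ and draw the synthetic points.
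> 2. Find $\widehat w\in\mathcal W_M$ with $\widehat{\mathcal R}(\widehat w)\le\min_{w\in\mathcal W_{M,T}}\widehat{\mathcal R}(w)$.
>
> **Output:** the score $\widehat r:=\bar g_{\widehat w}$.

The budget $T$ only limits the running time. Our guarantee improves as $T$ grows.

## 3 Theoretical Results

Section 3.1 treats high dimension and Section 3.2 fixed dimension. Section 3.3 explains why the benchmark is the best choice of weights rather than the optimal score. The high-dimensional regime is
$$n\le\lambda^{\beta d}\quad\text{for a fixed }\lambda\text{ with } 1<\lambda<2/\sqrt e\approx1.213. \tag{3}$$

### 3.1 Convergence Rates of TWDAD

**Theorem 1.** *Let Assumption 1 and (3) hold. For every realization of the reference sample, with probability at least $1-2/n$,*
$$\mathrm{Reg}(\widehat r)\lesssim\frac{\log^2n}{\sqrt n}+\sqrt{\frac{\log n}{T}}+e^{-cd}.$$
*In particular, there is $C_0=C_0(\beta)$ such that $\mathrm{Reg}(\widehat r)\lesssim n^{-1/2}\log^2n$ whenever $d\ge C_0\log n$ and $T=n$.*

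The normal distribution may be singular, discrete, or different for each $n$. The next theorem shows that the rate is minimax optimal up to the logarithmic factor. A *procedure* is any rule, possibly randomized, that maps the $2n$ observations to a score.

**Theorem 2.** *Let $\mathrm P_1$ be uniform. There are absolute constants $n_0,C_1,c>0$ with the following property. For all $n\ge n_0$, $d\ge C_1\log n$ and $\Pi\le1/2$, every procedure $\widetilde r$ satisfies*
$$\sup_{\mathrm P_0}\mathbb E\,\mathrm{Reg}(\widetilde r)\ge c/\sqrt n .$$

### 3.2 No Polynomial Rate in Fixed Dimension

**Theorem 3.** *Let $\mathrm P_1$ be uniform, and fix $d\ge2$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $n$ and all $\Pi\le n^{-2}$, every procedure $\widetilde r$ satisfies*
$$\sup_{\mathrm P_0}\mathbb E\,\mathrm{Reg}(\widetilde r)\ge n^{-\varepsilon}.$$

The oracle in the proof uses no bagging. It does use many weights, as it must: by Hoeffding's inequality, the best single $k$ can be matched at the rate $\sqrt{\log n/n}$ in any dimension.

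### 3.3 Limits of Monotone Distance-Based Scores

**Theorem 4.** *(a) Let Assumption 1 and (3) hold. Suppose that $X\sim\mathrm P_0$ and $U\sim\mathrm P_1$ can be coupled so that $\|X-U\|_1\le b$. Then, for all reference points in $\mathcal X$ and every monotone score $r$,*
$$|\mathrm{AUC}(r)-1/2|\lesssim b/\sqrt d+e^{-cd}.$$

*(b) Let $\mathrm P_1$ be uniform and let $\mathrm P_0$ have density $2x_1$, so that $b=1$ and the optimal AUC is $2/3$. For every $\lambda>2/\sqrt e$, there are sets of at most $\lambda^d$ reference points and monotone scores whose AUC tends to $2/3$ as $d\to\infty$.*

For $\Pi>0$, the example in (b) satisfies all the distributional assumptions of Cai et al. (2025). By (a), no choice of weights is asymptotically better than guessing on it, even with $1.21^d$ reference points. The same holds for kernel density scores with a decreasing radial kernel.

### 3.4 Comments and Discussions

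**Label-free selection.** Comparing the data with a synthetic sample is an established idea, developed for classification risk by Steinwart et al. (2005) and for ranking by Clémençon and Robbiano (2014). Identity (1) underlies the mass-volume criteria of Goix (2016) and Clémençon and Thomas (2018). Wilkinghoff and Tan (2026) optimize ensemble weights through an AUC bound computed with pseudo-outliers. Our contribution is the proof that, after truncation, criterion (1) can be optimized over $n$ or more weights at nearly no statistical cost.

**Capacity bounds.** Devroye et al. (1996, Chapter 26) select the weights of nearest neighbor classifiers through VC bounds, which require fewer weights than validation points. Margin bounds for convex combinations (Schapire et al., 1998; Koltchinskii and Panchenko, 2002) depend only logarithmically on the number of weights, but they contain the probability of a small margin. We use their method, together with Maurey's sampling argument (Pisier, 1981). The new ingredient is that weighted $k$-distances have a margin automatically, uniformly over the weights, the reference points and $\mathrm P_0$.

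**Anti-concentration.** Chernozhukov et al. (2015) prove anti-concentration for Gaussian maxima. Kozbur (2021) treats the $k$-th order statistic, with a bound that is linear in $k$. Jog (2020) and Nayar (2020) bound the surface area of unions of equal balls. They allow any number of balls, and their constants grow with $d$. Proposition 6 below is uniform in $k$, $w$, $n$ and $d$ within the range (3).

The influence of a point's distance to the mean on all its neighbor distances is familiar from work on hubness and distance concentration (Radovanović et al., 2010; Angiulli, 2020). The constant $2/\sqrt e$ and the separating direction in Lemma 9 come from the convex hull threshold of Dyer et al. (1992). We turn that direction into a map that nearly preserves the measure.

**Lower bounds.** Theorems 2 and 3 use the testing arguments of Le Cam and Assouad (Tsybakov, 2009). Theorem 3 is close in spirit to the impossibility of tuning variable kernel estimates (Devroye and Lugosi, 2000), but its construction is different.

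## 4 Error and Complexity Analysis

Throughout this section, Assumption 1 and (3) hold and the reference points are fixed.

### 4.1 Anti-Concentration of Weighted $k$-Distances

The analysis rests on the following coupling.

**Proposition 5.** *For each $b\ge0$, there is a pair $(U,U')$, both with law $\mathrm P_1$, such that*
$$\mathbb P\bigl(\|U'-Z_i\|^2\ge\|U-Z_i\|^2+b\ \text{ for all }i\bigr)\ge1-C\bigl(b/\sqrt d+e^{-cd}\bigr).$$

Since all the distances increase together, no nonnegative combination of $k$-distances can cancel the movement.

**Proposition 6.** *There are a constant $L\ge1$ and a number $\varepsilon_d\lesssim e^{-cd}$ such that, for all $w\in\mathcal W_M$, $s\in\mathbb R$ and $\delta\ge0$,*
$$\mathrm P_1\{s\le g_w\le s+\delta\}\le L\delta+\varepsilon_d .$$

### 4.2 Error Analysis for the Tuning Regret

Proposition 6 says that the rank of a point is nearly a Lipschitz function of its score. This controls both the estimation error and the approximation error.

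**Proposition 7.** *With probability at least $1-2/n$,*
$$\sup_{w\in\mathcal W_M}|\widehat{\mathcal R}(w)-\mathcal R(w)|\lesssim n^{-1/2}\log^2n+\varepsilon_d .$$

**Proposition 8.** *For each $w\in\mathcal W_M$ and $T\le n$, there is $w'\in\mathcal W_{M,T}$ with*
$$\mathrm{AUC}(g_w)-\mathrm{AUC}(\bar g_{w'})\lesssim\sqrt{\log n/T}+\varepsilon_d .$$

The proofs use only monotonicity and (2). The $g_j$ may therefore include other scores with these properties, such as the kernel scores $-\sigma\log\sum_i e^{-\|x-Z_i\|/\sigma}$.

### 4.3 Complexity Analysis

Enumerating $\mathcal W_{M,T}$ takes time $d\,n^{2T+O(1)}$. For a target regret $\delta$ above the statistical error, it suffices to take $T$ of order $\delta^{-2}\log n$. For fixed $\delta$, the time is then quasi-polynomial in $n$ and linear in $d$.

We do not claim a polynomial-time algorithm at the full rate of Theorem 1. However, Proposition 7 covers the whole simplex, so any optimizer may replace the enumeration. The regret bound then increases by at most twice the optimization error.

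## 5 Proofs

Sections 5.1 and 5.2 prove the upper bounds, and Section 5.3 proves the high-dimensional lower bounds. Section 5.4 treats fixed dimension.

### 5.1 Proofs Related to Section 4.1

Functions of one variable act on vectors coordinatewise.

**Lemma 9.** *Let $1<\lambda<2/\sqrt e$ and $\kappa:=\log(2/(\lambda\sqrt e))$. There is a smooth function $v$, compactly supported in $(0,1)$ and depending only on $\lambda$, with the following property. For all $q\ge1$ and $z_1,\dots,z_n\in[0,1]^q$ with $n\le\lambda^q$, the set*
$$G:=\{x\in[0,1]^q:\langle v(x),x-z_i\rangle\ge\kappa q/4\ \text{ for all }i\}$$
*has volume at least $1-3e^{-cq}$.*

**Proof.** Define
$$\operatorname{logit}(t):=\log\frac t{1-t},\qquad \mathrm{Ent}(t):=-t\log t-(1-t)\log(1-t),\qquad p_z(x):=\prod_{j=1}^q x_j^{z_j}(1-x_j)^{1-z_j}.$$
Expanding the logarithm gives
$$\langle\operatorname{logit}(x),x-z\rangle=-\log p_z(x)-\sum_j\mathrm{Ent}(x_j). \tag{4}$$

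For $a\in[0,1]$ we have $t^a(1-t)^{1-a}\le at+(1-a)(1-t)$, and the right side has integral $1/2$. Hence $\int p_z\le2^{-q}$ for every $z\in[0,1]^q$. By Markov's inequality and a union bound, outside a set of volume $e^{-\kappa q/4}$,
$$-\log p_{z_i}(x)\ge q\log(2/\lambda)-\kappa q/4\qquad\text{for all }i.$$
Since $\int_0^1\mathrm{Ent}=1/2$, Hoeffding's inequality gives $\sum_j\mathrm{Ent}(x_j)\le q/2+\kappa q/4$ outside a set of volume $e^{-\kappa^2q/8}$. When both bounds hold, (4) is at least $\kappa q/2$ for every $z=z_i$.

Choose $v$ with $\int_0^1|\operatorname{logit}-v|\le\kappa/8$. The function $|\operatorname{logit}-v|$ has a finite exponential moment. Chernoff's bound therefore gives $\sum_j|\operatorname{logit}(x_j)-v(x_j)|\le\kappa q/4$ outside a set of volume $e^{-cq}$. As $\|x-z_i\|_\infty\le1$, the lemma follows. ∎

**Proof of Proposition 5.** Fix $\lambda'\in(\lambda,2/\sqrt e)$ and put $\beta':=\beta\log\lambda/\log\lambda'<\beta$. Take $v$ and $\kappa$ from Lemma 9 applied to $\lambda'$. Set $t:=2b/(\kappa\beta'd)$ and $t_0:=1/(2\|v'\|_\infty)$. If $t>t_0$, then $b/\sqrt d$ exceeds a constant and the claim is trivial. We therefore assume $t\le t_0$.

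The map $\Theta(x):=x+tv(x)$ is a diffeomorphism of $[0,1]^q$. The probability measure $A\mapsto\mathrm{vol}(\Theta A)$ has density $\prod_j(1+tv'(x_j))$. Since $\int v'=0$, its relative entropy with respect to the uniform law is
$$q\int_0^1(1+tv')\log(1+tv')\le qt^2\int_0^1(v')^2 .$$
Pinsker's inequality gives $|\mathrm{vol}(\Theta A)-\mathrm{vol}(A)|\le Ct\sqrt q$ for all $A$. Thus $\Theta$ changes the uniform law by at most $Ct\sqrt q$ in total variation.

By Assumption 1, we can generate $U\sim\mathrm P_1$ together with a random set $I$ that contains each coordinate independently with probability $\beta$, in such a way that $U_I$ is uniform given $I$ and $U_{I^c}$. With probability at least $1-e^{-cd}$, we have $q:=|I|\ge\beta'd$, and then $n\le(\lambda')^q$. On this event, obtain $U''$ from $U$ by applying $\Theta$ to $U_I$. Otherwise set $U'':=U$.

Apply Lemma 9 to the projections of the $Z_i$ onto the coordinates in $I$. When $q\ge\beta'd$ and $U_I\in G$,
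$$\|U''-Z_i\|^2-\|U-Z_i\|^2\ge2t\langle v(U_I),U_I-(Z_i)_I\rangle\ge\kappa tq/2\ge b\qquad\text{for all }i.$$
This occurs with probability at least $1-Ce^{-cd}$. The law of $U''$ is within $Ct\sqrt d\lesssim b/\sqrt d$ of $\mathrm P_1$ in total variation. A maximal coupling therefore provides $U'\sim\mathrm P_1$ with $\mathbb P(U'\ne U'')\lesssim b/\sqrt d$. ∎

**Proof of Proposition 6.** Let $\delta>0$ and take $b=4\delta\sqrt d$ in Proposition 5. Distances in $\mathcal X$ are at most $\sqrt d$, so on the event of that proposition each distance grows by at least $2\delta$. Monotonicity and (2) then give $g_w(U')\ge g_w(U)+2\delta$. Hence
$$\mathrm P_1\{g_w\ge s\}\le\mathrm P_1\{g_w>s+\delta\}+C(4\delta+e^{-cd}),$$
which is the claim. The case $\delta=0$ follows by a limit. ∎

### 5.2 Proofs Related to the Convergence Rates of TWDAD

**Lemma 10.** *For all $w$, we have $\|F_{\bar g_w}-\mathbf 1_{\mathcal B}F_{g_w}\|_\infty\le1/n$, and hence $\mathrm{AUC}(\bar g_w)\ge\mathrm{AUC}(g_w)-1/n$. Moreover, the functions $\xi_j:=g_j-h_j(m)$ satisfy $|\xi_j|\le\Lambda$ on $\mathcal B$.*

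**Proof.** Each coordinate of $U\sim\mathrm P_1$ has variance at least $\beta/12$, so $m_i^2\ge\beta d/12$. By Hoeffding's inequality,
$$\mathbb P\bigl(|\|U-Z_i\|-m_i|>\Lambda\bigr)\le\mathbb P\bigl(|\|U-Z_i\|^2-m_i^2|>\Lambda m_i\bigr)\le2e^{-\beta\Lambda^2/6}=n^{-2}.$$
Thus $\mathrm P_1(\mathcal B^c)\le1/n$. Truncation changes the rank of a point of $\mathcal B$ by at most $\mathrm P_1(\mathcal B^c)$, and it gives every other point the rank $\mathrm P_1(\mathcal B^c)/2$. This proves the first claim. The second follows from monotonicity and (2). ∎

**Proof of Proposition 7.** *The synthetic sample.* The sets $\{\bar g_w<s\}$ and $\{\bar g_w\le s\}$ are determined by the fixed set $\mathcal B$ and by half-spaces in $(g_1,\dots,g_M)$. They form a class of VC dimension $O(M)=O(n^2)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/n$, the $n^3$ synthetic points estimate all their probabilities within $C\sqrt{\log n/n}$. On this event, uniformly in $w$,
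$$\Bigl|\widehat{\mathcal R}(w)-\frac1n\sum_iF_{\bar g_w}(X_i)\Bigr|\lesssim\sqrt{\log n/n}.$$

*Reduction to a Lipschitz class.* Put $H_w(s):=\mathrm P_1\{g_w\le s\}$ and $\varphi_w(s):=\inf_t\{H_w(t)+L|s-t|\}$. The function $\varphi_w$ is $L$-Lipschitz with values in $[0,1]$. By Proposition 6, both $\varphi_w\circ g_w$ and $F_{g_w}$ lie between $H_w\circ g_w-\varepsilon_d$ and $H_w\circ g_w$. Also, $g_w-\langle w,\xi\rangle$ is constant. By Lemma 10, each $F_{\bar g_w}$ is therefore uniformly within $\varepsilon_d+1/n$ of a member of
$$\mathcal F:=\bigl\{\mathbf 1_{\mathcal B}\,\varphi(\langle w,\xi\rangle):\ w\in\mathcal W_M,\ \varphi:[-\Lambda,\Lambda]\to[0,1]\text{ is $L$-Lipschitz}\bigr\}.$$

*Entropy.* Let $w'$ be the empirical distribution of $N$ independent draws from $w$. For any probability measure $\nu$,
$$\mathbb E\int_{\mathcal B}\langle w'-w,\xi\rangle^2\,d\nu\le\Lambda^2/N .$$
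Hence the at most $M^N$ vectors in $\mathcal W_{M,N}$ give a $\Lambda/\sqrt N$-net in $L_2(\nu)$ for the functions $\mathbf 1_{\mathcal B}\langle w,\xi\rangle$. The functions $\varphi$ have a uniform $u$-net whose log-cardinality is at most $CL\Lambda/u$. Taking $N=\lceil(2L\Lambda/u)^2\rceil$, we find that the covering numbers of $\mathcal F$ satisfy
$$\log\mathcal N(\mathcal F,L_2(\nu),u)\lesssim\frac{\Lambda^2\log M}{u^2}\lesssim\frac{\log^2n}{u^2},\qquad0<u\le1.$$
Symmetrization and Dudley's entropy bound (Wainwright, 2019, Chapters 4 and 5) now give
$$\mathbb E\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_if(X_i)-\int f\,d\mathrm P\Bigr|\lesssim\frac1{\sqrt n}+\frac1{\sqrt n}\int_{1/\sqrt n}^1\frac{\log n}{u}\,du\lesssim\frac{\log^2n}{\sqrt n}.$$
By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{\log n/n}$ with probability at most $1/n$. Combining the three steps proves the proposition. ∎

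**Proof of Proposition 8.** Let $w'$ be the empirical distribution of $T$ independent draws from $w$. For $x,u\in\mathcal B$, the two weight vectors compare $x$ and $u$ differently only if
$$|\langle w'-w,\xi(u)-\xi(x)\rangle|\ge|g_w(u)-g_w(x)|.$$
All other pairs are compared in the same way. Hoeffding's inequality and Proposition 6 give, for $x\in\mathcal B$,
$$\begin{aligned}
\mathbb E|F_{\bar g_{w'}}(x)-F_{\bar g_w}(x)|&\le2\int\exp\Bigl(-\frac{T(g_w(u)-g_w(x))^2}{8\Lambda^2}\Bigr)d\mathrm P_1(u)\\
&=2\int_0^1\mathrm P_1\Bigl\{|g_w-g_w(x)|\le\Lambda\sqrt{8\log(1/y)/T}\Bigr\}\,dy\lesssim\frac{\Lambda}{\sqrt T}+\varepsilon_d .
\end{aligned}$$
For $x\notin\mathcal B$ the left side is zero. Integrate over $\mathrm P_0$, choose a realization of $w'$ that is no worse than the average, and apply Lemma 10. ∎

**Proof of Theorem 1.** Given $w$, take $w'$ from Proposition 8. By (1) and the choice of $\widehat w$,
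$$(1-\Pi)\bigl(\mathrm{AUC}(\bar g_{w'})-\mathrm{AUC}(\widehat r)\bigr)=\mathcal R(\widehat w)-\mathcal R(w')\le2\sup_{\mathcal W_M}|\widehat{\mathcal R}-\mathcal R|.$$
Propositions 7 and 8 prove the first assertion. For the second, take $\lambda=1.2$ and choose $C_0$ so that (3) holds and $e^{-cd}\le1/n$. ∎

### 5.3 Proofs Related to the High-Dimensional Lower Bounds

We shall use the following bound twice. If $|\chi|,|\chi'|\le1$, both have mean zero under a probability measure $\nu$, and $\gamma\le1/2$, then bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}\bigl((1+\gamma\chi)\nu\,\big\|\,(1+\gamma\chi')\nu\bigr)\le8\gamma^2\,\nu\{\chi\ne\chi'\}. \tag{5}$$
Mixing both laws with a common third law can only decrease the left side.

**Proof of Theorem 2.** Let $o$ be the center of the cube. Put $r_+(x):=\|x-o\|$, $r_-(x):=\|x\|$ and $\chi:=F_{r_-}-F_{r_+}$. Both rank functions are uniformly distributed under $\mathrm P_1$, so
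$$\int\chi\,d\mathrm P_1=0,\qquad\int\chi F_{r_\pm}\,d\mathrm P_1=\mp\tfrac12\int\chi^2\,d\mathrm P_1 .$$
For uniform $V\in[0,1]$, the pair $((V-\frac12)^2,V^2)$ has a nonsingular covariance matrix. By the central limit theorem, $(F_{r_+},F_{r_-})$ converges in law to a Gaussian copula with correlation less than one. Thus $\frac12\int\chi^2\,d\mathrm P_1\ge c_1>0$ for large $d$.

With $\eta:=2\log n/n$ and $\gamma:=c_1/\sqrt{32n}$, define
$$\mathrm P_0^\pm:=(1-2\eta)(1\pm\gamma\chi)\mathrm P_1+\eta\delta_o+\eta\delta_0 .$$
Under $\mathrm P_0^\pm$, every score satisfies
$$\mathrm{AUC}(r)=\tfrac12\mp\gamma\int\chi F_r\,d\mathrm P_1+O(\eta). \tag{6}$$

Both atoms occur in the reference sample with probability at least $1-2/n$. For independent uniform points $U,U'$, the squared distances $\|U-o\|^2$, $\|U-U'\|^2$ and $\|U\|^2$ have means $d/12$, $d/6$ and $d/3$. By Hoeffding's inequality, they are in this order with probability at least $1-2e^{-cd}$. The continuous parts of all our laws have density at most $2$. If $C_1$ is large, a union bound shows that the $1$-distance equals $r_+$ and the $n$-distance equals $r_-$ at a test point from $\mathrm P_0^\pm$ or $\mathrm P_1$, except with probability $O(\eta)$. By (6), the expected AUC of the oracle is at least $\frac12+c_1\gamma-O(\eta)$ under either law.

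By (5) and Pinsker's inequality, the two laws of the data are within $\sqrt{8n}\,\gamma=c_1/2$ in total variation. The integral in (6) lies in $[-1,1]$. Averaged over the two signs, the expected AUC of $\widetilde r$ is therefore at most $\frac12+c_1\gamma/2+O(\eta)$. The average regret is at least $c_1\gamma/2-O(\eta)$, which proves the theorem. ∎

**Proof of Theorem 4.** (a) Take $(U,U')$ from Proposition 5 with $2b$ in place of $b$, and couple $X$ with $U$ so that $\|X-U\|_1\le b$. Then $\|X-Z_i\|^2\le\|U-Z_i\|^2+2b$ for all $i$. On the event of the proposition, $D(X)\le D(U')$ and so $F_r(X)\le F_r(U')$. Hence
$$1-\mathrm{AUC}(r)=\mathbb EF_r(X)\le\tfrac12+C(b/\sqrt d+e^{-cd}).$$
Coupling $X$ with $U'$ instead gives the reverse inequality.

(b) Dyer et al. (1992) proved that, for $\lambda>2/\sqrt e$, the convex hull of $\lfloor\lambda^d\rfloor$ independent uniform vertices of $\mathcal X$ has expected volume tending to one. Choose reference points whose hull $K$ has volume $1-o(1)$.

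Suppose that $x,y\in K$ and $D(y)\ge D(x)$. The affine function $z\mapsto\|y-z\|^2-\|x-z\|^2$ is nonnegative at the reference points, and hence on $K$. Taking $z=y$ gives $y=x$. Now define, with $\inf\emptyset=\infty$,
$$h(a):=\min\bigl\{0,\ \inf\{-y_1:y\in K,\ D(y)\ge a\}\bigr\}.$$
This function is nondecreasing and lower semicontinuous, and $h(D(x))=-x_1$ on $K$. The score $-x_1$ is optimal and has AUC $2/3$. Both $\mathrm P_0(K)$ and $\mathrm P_1(K)$ tend to one, which completes the proof. ∎

### 5.4 Proofs Related to Section 3.2

The plan is to build a weighted $k$-distance that is extremely flat near one point. Small changes of its weights can then reorder almost $n$ thin slabs independently, which is more than a procedure can learn.

In this subsection the cube is translated to $[-\frac12,\frac12]^d$, and constants may depend on $d$ and $\varepsilon$. Since the AUC is invariant under positive scaling, we do not normalize weights. For a unit vector $e$ with an assigned radius $\ell_e$, put
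$$\psi_{e,b}(u):=\min\bigl\{\|u+\ell_ee\|,\ \|u-(\ell_e+2b)e\|\bigr\}.$$
Write $s=\langle u,e\rangle$ and $u_\perp=u-se$. If $\|u\|+2|b|<\ell_e$, then
$$\psi_{e,b}(u)=\sqrt{\|u_\perp\|^2+(\ell_e+b-|s-b|)^2}. \tag{7}$$

**Lemma 11.** *Let $d,p\ge2$. There exist points $a_1,\dots,a_{2d}$, a finite set $\mathcal E$ of unit vectors with radii $\ell_e$, constants $\theta>0$ and $0<\tau\le r_0$, and polynomials $c_e$ that are positive on $[-1,1]$, such that the functions*
$$\Phi_0(u):=\sum_j\|u-a_j\|,\qquad\Phi(u):=\Phi_0(u)+\sum_{e\in\mathcal E}\int_{-\tau}^{\tau}\psi_{e,b}(u)\,c_e(b/\tau)\,db$$
*have the following properties.*

*(a) We have $0<\ell_e<\|a_1\|<\dots<\|a_{2d}\|<1/2$, and the numbers $0$, $\ell_e$, $\|a_j\|$ are pairwise more than $10r_0$ apart.*

*(b) We have $\Phi_0(u)\ge\Phi_0(0)+3\theta\|u\|$ for $\|u\|\ge r_0$, and $\sum_e\int_{-\tau}^\tau c_e(b/\tau)\,db\le\theta$.*

*(c) We have $\Phi(u)=\Phi(0)+O(\|u\|^{p+1})$ as $u\to0$.*

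**Proof.** Place one $a_j$ on each coordinate half-axis, with distinct norms in $(0.3,0.4)$. The function $\Phi_0$ is convex and its gradient vanishes at $0$. Its Hessian there is
$$A=\sum_j\frac1{\|a_j\|}\Bigl(I-\frac{a_ja_j^\top}{\|a_j\|^2}\Bigr),$$
which is positive definite because $d\ge2$.

Let $\mathcal V$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$ that vanish at $0$. Choose finitely many unit vectors $e$ whose powers $\langle y,e\rangle^j$, $1\le j\le p$, span $\mathcal V$. Subtract a small positive multiple of $\sum_e\langle y,e\rangle^2$ from $\frac12y^\top Ay$, and add the eigenvectors of the positive definite remainder to the list. This gives a set $\mathcal E$ and numbers $c_e^0>0$ with
$$\tfrac12y^\top Ay=\sum_{e\in\mathcal E}c_e^0\langle y,e\rangle^2 .$$
Choose distinct $\ell_e\in(0.1,0.2)$, and then $r_0$ satisfying (a). By convexity, the first part of (b) holds for some $\theta>0$.

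Let each $c_e$ range over the polynomials of degree at most $p$, and put $\Psi_{\tau,c}(y):=\tau^{-2}(\Phi(\tau y)-\Phi(0))$. Substitute $b=\tau t$ in the integrals. On each side of $t=\langle y,e\rangle$, the function $\tau^{-1}(\psi_{e,\tau t}(\tau y)-\ell_e)$ is smooth in $(\tau,t,y)$ up to $\tau=0$, where it equals $t-|\langle y,e\rangle-t|$. Splitting the integrals at that point shows that $\Psi_{\tau,c}(y)$ is smooth in $(\tau,y)$ near $(0,0)$, and that
$$\Psi_{0,c}(y)=\tfrac12y^\top Ay-\sum_ek_{c_e}(\langle y,e\rangle),\qquad k_f(s):=\int_{-1}^1(|s-t|-|t|)f(t)\,dt .$$
For $f(t)=t^j$ and $|s|<1$,
$$k_f(s)=\frac{2s^{j+2}}{(j+1)(j+2)}-\mathbf 1\{j\text{ odd}\}\frac{2s}{j+1}.$$
The case $j=0$ gives $\Psi_{0,c^0}=0$. Modulo $s^{p+1}$, the odd member of $\{p-1,p\}$ yields a nonzero multiple of $s$, and $j=0,\dots,p-2$ then yield $s^2,\dots,s^p$.

Consider the affine map that sends $c$ to the Taylor polynomial of order $p$ of $\Psi_{\tau,c}$ at $0$. It depends continuously on $\tau$. At $\tau=0$ it is onto $\mathcal V$ and vanishes at $c^0$. For small $\tau$ it therefore has a zero $c(\tau)$, with $c(\tau)\to c^0$ as $\tau\to0$. This zero gives (c). Its polynomials are positive and the total mass in (b) is $O(\tau)$, so a sufficiently small $\tau\le r_0$ completes the proof. ∎

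**Proof of Theorem 3.** Apply Lemma 11 with $p:=\lceil24d/\varepsilon\rceil$. The resulting objects do not depend on $n$. Put
$$J:=\lceil n^{1-\varepsilon}\rceil,\qquad\delta:=\tau/J,\qquad\rho:=n^{-\varepsilon/(12d)} .$$
Then $\rho^{p+1}\le n^{-2}\lesssim\delta^2$.

*Step 1: discretization.* Consider the grid $\{i\delta:|i|\le J\}$. For a grid point $b$, let $\omega_{e,b}$ be the integral over $[-\tau,\tau]$ of the piecewise linear hat function at $b$ against $c_e(\cdot/\tau)$. Then $\omega_{e,b}\ge c_2\delta$ and $\sum_{e,b}\omega_{e,b}\le\theta$. Define
$$\Phi^\delta:=\Phi_0+\sum_{e,b}\omega_{e,b}\psi_{e,b}.$$
This amounts to replacing $b\mapsto\psi_{e,b}(u)$ in $\Phi$ by its linear interpolant. For $\|u\|\le r_0$, that function is $2$-Lipschitz and has a bounded second derivative except at one point. The interpolation error is $O(\delta)$ on one grid interval and $O(\delta^2)$ on the others. Hence $|\Phi^\delta-\Phi|\lesssim\delta^2$ on $\{\|u\|\le r_0\}$.

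*Step 2: encoding signs.* Fix one $e\in\mathcal E$, write $\psi_b:=\psi_{e,b}$, and use the coordinates $(s,u_\perp)$ of (7). For a large integer constant $K$, put
$$\Delta:=K\delta,\qquad N:=\lfloor\rho/(5\Delta)\rfloor,\qquad b_j:=2j\Delta,\qquad E_j:=\{|s-b_j|\le\Delta/2,\ \|u_\perp\|\le\rho\},$$
for $1\le j\le2N$. The slabs $E_j$ are disjoint and congruent, and they lie in $\{\|u\|\le2\rho\}$. For $\sigma\in\{\pm1\}^{2N}$ with $\sigma_{2i-1}=-\sigma_{2i}$ for all $i$, define
$$\Phi_\sigma:=\Phi^\delta+\frac{c_2\delta}2\sum_j\sigma_j\Gamma_j,\qquad\Gamma_j:=\psi_{b_j-\Delta}-2\psi_{b_j}+\psi_{b_j+\Delta}.$$
Each coefficient $\omega_{e,b}$ changes by at most $c_2\delta$. The coefficients therefore stay nonnegative, and their sum is unchanged. Since $|\Gamma_j|\le4\Delta$,
$$|\Phi_\sigma-\Phi|\le C\delta\qquad\text{on }\{\|u\|\le r_0\}. \tag{8}$$

Let $u\in E_j$. By (7), $\psi_b(u)=q+\zeta(q)$, where $q=\ell_e+b-|s-b|$ and $\zeta(q)=\sqrt{\|u_\perp\|^2+q^2}-q$. Here $q\ge7r_0$, so $|\zeta'|,|\zeta''|\lesssim\rho^2$. For $i\ne j$, the quantity $q$ is affine in $b$ on $[b_i-\Delta,b_i+\Delta]$, and so $|\Gamma_i(u)|\lesssim\rho^2\Delta^2$. For $i=j$,
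$$\Gamma_j(u)=-2(\Delta-|s-b_j|)+O(\rho^2\Delta).$$
Together with Step 1 and Lemma 11(c), this gives
$$\sigma_j\bigl(\Phi_\sigma(u)-\Phi(0)\bigr)\le-\tfrac12c_2K\delta^2+C(1+K\rho^2)\delta^2,$$
where $C$ does not depend on $K$. Fix $K$ large. For large $n$ we obtain
$$\Phi_\sigma<\Phi(0)\ \text{ on }E^+:=\bigcup_{\sigma_j=1}E_j,\qquad\Phi_\sigma>\Phi(0)\ \text{ on }E^-:=\bigcup_{\sigma_j=-1}E_j. \tag{9}$$

*Step 3: the distributions.* The function $t\mapsto\mathrm{vol}\{u:\|u\|\le r_0,\ \Phi(u)\le t\}$ is monotone, so it is differentiable at some $t_*\in(\Phi(0),\Phi(0)+\theta r_0)$. Let $S$ be the corresponding sublevel set, and let $\nu$ be the uniform law on $S$. The set $S$ does not depend on $n$, and it contains all the slabs for large $n$. Put
$$\chi_\sigma:=\mathbf 1_{E^+}-\mathbf 1_{E^-},\qquad\alpha:=\nu(E^+)=\nu(E^-)=N\nu(E_1)\asymp\rho^d .$$

With $\eta_0:=40\log n/n$, let $\mu$ be the measure with the following atoms:

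- mass $\eta_0$ at $(\ell_e+2b)e$, for each $e\in\mathcal E$ and each grid point $b$;
- mass $3(2J+1)\eta_0$ at $-\ell_ee$, for each $e\in\mathcal E$;
- mass $3^{2d-j}\eta_0$ at $a_j$, for each $j$.

Its total mass is $\eta\lesssim n^{-\varepsilon}\log n$. For $\gamma\le1/2$, to be chosen below, define
$$\mathrm P_0^\sigma:=(1-\eta)(1+\gamma\chi_\sigma)\nu+\mu .$$
Since $\Pi\le n^{-2}$, Chernoff's bound shows that with probability $1-O(1/n)$ the reference sample contains no anomaly and each atom $z$ occurs between $\frac12n\mu\{z\}$ and $\frac32n\mu\{z\}$ times. Call this event $\Omega$. On $\Omega$, every atom occurs, $-\ell_ee$ occurs at least as often as all the points $(\ell_e+2b)e$ together, and the multiplicities $n_j$ of the $a_j$ are nonincreasing in $j$.

*Step 4: the oracle's weights.* Assume $\Omega$ and let $\|u\|\le r_0$. Group the reference points into those in $S$, those belonging to each $e$, and the copies of each $a_j$. By Lemma 11(a), these groups occupy blocks of ranks that do not depend on $u$, and the blocks of $a_1,\dots,a_{2d}$ come last.

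The distance from $u$ to $(\ell_e+2b)e$ increases with $b$. List the reference points of this form by increasing $b$, with multiplicity, and suppose that the $l$-th has parameter $b$. There are at least $l$ copies of $-\ell_ee$, so the $l$-th smallest distance in the group of $e$ is exactly $\psi_{e,b}(u)$. Thus each $\psi_{e,b}$ agrees with a fixed $k$-distance on $\{\|u\|\le r_0\}$.

Give that $k$-distance the coefficient of $\psi_{e,b}$ in $\Phi_\sigma$, and give weight $1/n_j$ to each rank in the block of $a_j$. The resulting weighted $k$-distance $r_\sigma$ equals $\Phi_\sigma$ on $\{\|u\|\le r_0\}$.

Now let $\|u\|>r_0$. The weights $1/n_j$, preceded by zeros, are nondecreasing in the rank. By the rearrangement inequality, they contribute at least $\Phi_0(u)$. The rest of $r_\sigma$ is $\theta$-Lipschitz, because every $k$-distance is $1$-Lipschitz. Lemma 11(b) and (8) give, for large $n$,
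$$r_\sigma(u)\ge\Phi_\sigma(0)+2\theta r_0>t_*+C\delta\ge\sup_Sr_\sigma .$$
Consequently, any $u\notin S$ with $r_\sigma(u)\le\sup_Sr_\sigma$ satisfies $\|u\|\le r_0$ and $t_*<\Phi(u)\le t_*+2C\delta$. By the choice of $t_*$,
$$\mathrm{vol}\{u\notin S:r_\sigma(u)\le\textstyle\sup_Sr_\sigma\}\lesssim\delta. \tag{10}$$

*Step 5: the oracle's AUC.* Let $F_r^\nu$ be the rank function of $r$ with $\nu$ in place of $\mathrm P_1$, and put $A_\sigma(r):=\int\chi_\sigma F_r^\nu\,d\nu$. For every score, $F_r\ge\mathrm{vol}(S)F_r^\nu$ and $\int F_r^\nu\,d\nu=1/2$. Under $\mathrm P_0^\sigma$, therefore,
$$1-\mathrm{AUC}(\widetilde r)\ge(1-\eta)\mathrm{vol}(S)\bigl(\tfrac12+\gamma A_\sigma(\widetilde r)\bigr). \tag{11}$$

By (9), $r_\sigma$ ranks all of $E^+$ below all of $E^-$. Consider the mean of $F^\nu_{r_\sigma}$ on $E^-$ minus its mean on $E^+$. Comparison points in $E^+$ contribute $\alpha/2$ to this difference, those in $E^-$ contribute $\alpha/2$, and all others contribute a nonnegative amount. Hence $A_\sigma(r_\sigma)\le-\alpha^2$. With (10), we obtain on $\Omega$
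$$1-\mathrm{AUC}(r_\sigma)\le(1-\eta)\mathrm{vol}(S)\bigl(\tfrac12-\gamma\alpha^2\bigr)+\eta+C\delta. \tag{12}$$

*Step 6: testing.* Draw $\sigma_2,\sigma_4,\dots,\sigma_{2N}$ independently and uniformly. We have $A_\sigma(\widetilde r)=\sum_{i\le N}\sigma_{2i}Y_i$, where
$$Y_i:=\int_{E_{2i}}F^\nu_{\widetilde r}\,d\nu-\int_{E_{2i-1}}F^\nu_{\widetilde r}\,d\nu$$
is a statistic with $|Y_i|\le\alpha/N$. Since $\nu(E_1)\lesssim\delta$, inequality (5) and Pinsker's inequality show that flipping one pair of signs changes the law of the data by at most $C_3\gamma\sqrt{n\delta}$ in total variation. Hence
$$\mathbb EA_\sigma(\widetilde r)\ge-C_3\alpha\gamma\sqrt{n\delta}.$$
Choose $\gamma:=\alpha/(2C_3\sqrt{n\delta})$, which tends to zero. Then $\mathbb EA_\sigma(\widetilde r)\ge-\alpha^2/2$. Subtracting (12) from (11) and accounting for $\Omega^c$, we find that the regret averaged over $\sigma$ is at least
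$$\tfrac12(1-\eta)\mathrm{vol}(S)\,\gamma\alpha^2-\eta-C\delta-C/n .$$
The first term has order $\rho^{3d}n^{-\varepsilon/2}=n^{-3\varepsilon/4}$, and the others are $O(n^{-\varepsilon}\log n)$. For large $n$ the total exceeds $n^{-\varepsilon}$. ∎

## 6 Conclusion

We have determined the statistical cost of choosing the weights of a $k$-distance without labels at both ends of the range of dimensions. For $d\ge C\log n$, the minimax regret is $n^{-1/2}$ up to logarithms. For fixed $d\ge2$, it is $n^{-o(1)}$. In fixed dimension, the movements of different distances can cancel, which lets the weights encode fine patterns. In high dimension, all distances can be made to move together. This protects the weights from overfitting, and it also hides changes confined to few coordinates.

Three questions remain open: the regret for $1\ll d\ll\log n$, the fixed-dimensional regret when $\Pi$ is bounded away from zero, and whether the rate of Theorem 1 can be attained in polynomial time.
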